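# How Much Can HellingerIEP Adapt? Exact High-Dimensional Limits under Contaminated Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

HellingerIEP estimates the square root of a density ratio by a nonnegative combination of kernels centered at target observations. Its local sensitivity analysis suggests a trade-off between stability and adaptation. We compute this trade-off for the unpenalized population criterion on the standard Gaussian mean-shift benchmark, with $e^{\alpha d+o(d)}$ target centers and dimension $d\to\infty$. On clean data with $\alpha<1/2$, the best fit corrects exactly the fraction $4\alpha/(1+4\alpha)$ of the shift. As $\alpha$ crosses $1/2$, this fraction jumps from $2/3$ to $1$. Gaussian kernels attain the curve, and no choice of nonincreasing radial kernels improves it. Arbitrary monotone functions of the distances to the centers raise the fraction to exactly $4\alpha/(1+2\alpha)$ and leave the threshold unchanged.

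For Gaussian kernels with a common bandwidth and $\alpha<1/2$, we also determine the effect of Gaussian contamination centered at the target mean. If it is narrower than the target, the normalized Hellinger weights are asymptotically unaffected at every contamination level below one, whereas the KL and Pearson weights collapse. If it is slightly wider, any positive level makes the Hellinger and KL weights constant, whereas Pearson keeps adapting up to an explicit level.

## 1 Introduction

Importance weighting adapts a predictor to a new population by reweighting labeled source observations to resemble an unlabeled target sample. The weights can fail by following corrupted target records, or by not following the real shift. An estimator that always returns equal weights avoids the first failure completely and always commits the second. A claim of stability is therefore informative only together with a measure of adaptation.

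Under covariate shift, the ideal weight is the ratio $r=p_T/p_S$ of the target and source covariate densities. KLIEP (Sugiyama et al., 2007) and least-squares importance fitting (LSIF; Kanamori et al., 2009) model $r$ by a nonnegative combination of kernels placed at target observations. Robust alternatives trim or downweight observations (Liu et al., 2017; Nagumo & Fujisawa, 2024). HellingerIEP (Song et al., 2026) instead uses the kernel model for $\sqrt r$ and minimizes a variational Hellinger criterion.

Song et al. prove convergence to the best regularized fit in a fixed dictionary, but give no rate for the distance between that fit and $r$. Their contamination analysis is infinitesimal. It shows that the Hellinger, KL, and Pearson scores scale with the fitted weight as $w^{-1}$, $w^{-1/2}$, and $w^{1/2}$. In their experiments, HellingerIEP withstands a spike at the target mean but loses the benefit of weighting under heavy-tailed contamination. This leaves open how much the stable fit adapts, and what finite contamination does to it.

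Several earlier results bear on these questions. Nonnegative coefficients are known to limit kernel approximation (Marteau-Ferey et al., 2020). Bach (2026) studies the Gaussian location problem for other estimators, including affine log-ratio models. The closest asymptotic analysis is that of Biroli & Mézard (2024), who find phase transitions for equally weighted kernel density estimates built from $e^{\alpha d}$ points. In our problem the coefficients and kernel shapes are optimized, so a lower bound must hold for all of them at once. The scale $e^{d/2}$ is familiar from convex hulls of Gaussian samples (Pivovarov, 2007; see also Kabluchko & Zaporozhets, 2017). To our knowledge, the adaptation curves and contamination limits below are new.

We make three contributions, all for population criteria in the Gaussian mean-shift model. First, we find the exact limit of the best Hellinger fit and show that no sum of nonincreasing radial kernels does better than Gaussian kernels. Second, we find the exact gain available from nonlinear monotone combinations of the distances. Third, for common-bandwidth Gaussian kernels below the threshold, we determine how the power-divergence criteria respond to narrower and to slightly wider Gaussian contamination. When $0<\alpha<1/2$, none of the criteria covered keeps its correction under both.

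## 2 Nonnegative Kernel Models for Importance Estimation

Let $z=\mu e_1\in\mathbb R^d$ with $\mu>0$, and set

$$P_S=\mathcal N(0,I_d),\quad P_T=\mathcal N(z,I_d),\quad Q=\mathcal N(z,s^2I_d),\quad P_\varepsilon=(1-\varepsilon)P_T+\varepsilon Q.$$

The clean ratio is $r(x)=e^{\mu x_1-\mu^2/2}$. We write $\mathbb E_S,\mathbb E_T,\mathbb E_Q,\mathbb E_\varepsilon$ for the four expectations. We call the contamination *inner* if $s<1$ and *outer* if $s>1$. The density-ratio experiment of Song et al. corresponds to $\mu=1$, $s=0$, and $\varepsilon\in\{0,0.3\}$.

Given centers $c_1,\dots,c_M$, consider three nested classes $\mathcal G\subset\mathcal R\subset\mathcal D$ of nonnegative functions.

- $\mathcal G$ contains the nonzero sums $\sum_m\beta_m e^{-|x-c_m|^2/(2\sigma^2)}$ with $\beta_m\ge0$ and any common bandwidth $\sigma\ge\sigma_{\min}$. The floor $\sigma_{\min}\in(0,1]$ may depend arbitrarily on $d$. It only keeps the criteria bounded below.
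- $\mathcal R$ contains the sums $\sum_m k_m(|x-c_m|)$, where each $k_m:[0,\infty)\to[0,\infty)$ is nonincreasing. Every center may have its own kernel and bandwidth.
- $\mathcal D$ contains the Borel functions $g\ge 0$ such that $g(x')\ge g(x)$ whenever $|x'-c_m|\le|x-c_m|$ for all $m$. Examples are maxima, products, and increasing transformations of functions in $\mathcal R$.

For $\eta>0$, the power-divergence criterion (Sugiyama et al., 2012) is

$$J_\eta(w)=\mathbb E_SA(w)+\mathbb E_\varepsilon B(w),\qquad A(w)=\frac{w^\eta}{\eta},\qquad B(w)=\begin{cases}w^{\eta-1}/(1-\eta),&\eta\ne1,\\-\log w,&\eta=1.\end{cases}$$

The KL and Pearson criteria are $\eta=1$ and $\eta=2$. The HellingerIEP criterion is

$$J_H(g)=\mathbb E_S[g]+\mathbb E_\varepsilon[1/g]=\tfrac12J_{1/2}(g^2).$$

### 2.1 Partial Corrections of the Shift

In all three classes, moving a point closer to every center cannot lower its weight. In high dimension, a slight contraction toward the origin does this for a typical point, and can offset a step against the shift. The fitted weights therefore mix the true shift with a spurious contraction. The mixtures that arise are

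$$P_\theta=\mathcal N\big(\theta z,\,(1-h_\theta/\sqrt d)^2I_d\big),\qquad h_\theta=\mu\sqrt{\theta(1-\theta)/2},\qquad w_\theta=\frac{\mathrm dP_\theta}{\mathrm dP_S},$$

for $0\le\theta\le1$. The weight $w_\theta$ moves the source mean a fraction $\theta$ of the way to the target mean. In particular, $w_0=1$ and $w_1=r$.

**Proposition 2.1.** *Let $Z(x)=(|x|^2-d)/\sqrt{2d}$. As $d\to\infty$,*

$$\log w_\theta(x)=\theta\mu x_1-\sqrt2\,h_\theta Z(x)-\theta\mu^2/2+O(d^{-1/2})\big(1+|x_1|+|Z(x)|\big).\tag{1}$$

*The limit law of $\log w_\theta$ is $\mathcal N(-\theta\mu^2/2,\theta\mu^2)$ under $P_S$. It is $\mathcal N(\theta\mu^2/2,\theta\mu^2)$ under both $P_T$ and $P_\theta$.*

Appendix A contains the calculation.

## 3 Theoretical Results

**Assumption 3.1.** *The parameters $\mu>0$, $\varepsilon\in[0,1)$, and $s\ge0$ are fixed, with the convention $s=0$ when $\varepsilon=0$. The centers are i.i.d. from $P_\varepsilon$, and $d^{-1}\log M\to\alpha\in[0,\infty)$ as $d\to\infty$.*

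A *near-minimizer* is a function whose criterion is within $o_p(1)$ of the infimum over the class. Convergence in probability refers to the random centers. For $\alpha<1/2$, define

$$\theta_{\mathcal G}(\alpha)=\theta_{\mathcal R}(\alpha)=\frac{4\alpha}{1+4\alpha},\qquad\theta_{\mathcal D}(\alpha)=\frac{4\alpha}{1+2\alpha}.$$

For $\alpha>1/2$, set all three equal to $1$.

**Theorem 3.1** (Exact limit of adaptation). *Suppose Assumption 3.1 holds with $s<1$ and $\alpha\ne1/2$. Let $\mathcal F\in\{\mathcal G,\mathcal R,\mathcal D\}$ and $\theta=\theta_{\mathcal F}(\alpha)$. Then*

$$\inf_{g\in\mathcal F}J_H(g)\xrightarrow{p}2\sqrt{1-\varepsilon}\;e^{-\theta\mu^2/8}.\tag{2}$$

*Every near-minimizer $\widehat g$ satisfies*

$$\mathbb E_S\min\big\{1,\,|\widehat g^{\,2}-(1-\varepsilon)w_\theta|\big\}\xrightarrow{p}0.\tag{3}$$

We prove this in Appendix B. The centers may be the entire target sample. The lower bound in (2) then applies to every estimator with values in the class, whatever its penalty, selection of centers, or tuning rule. Below the threshold, a sum of radial kernels corrects less than two thirds of the shift. The larger fraction for $\mathcal D$ is attained essentially by replacing the sum of Gaussian kernels with a maximum.

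We next compare divergences within the Gaussian kernel class.

**Assumption 3.2.** *The weights have the form $w=g^p$ with $g\in\mathcal G$. The constants $p,\eta>0$ satisfy $p\eta\ge1$, and $\alpha<1/2$.*

This covers HellingerIEP, KLIEP, and nonnegative LSIF, with $(\eta,p)=(1/2,2)$, $(1,1)$, and $(2,1)$. It also covers all three criteria under the common square-root parameterization $p=2$.

For a near-minimizer $\widehat w$ of $J_\eta$, let $\bar w=\widehat w/\mathbb E_S\widehat w$. Write $\bar w\simeq w$ if $\mathbb E_S|\bar w-w|^k\xrightarrow{p}0$ for every $k\in[1,\infty)$. Say that $\bar w$ *collapses* if $\mathbb E_S|\bar w-r|\xrightarrow{p}2$, so that the reweighted source becomes singular with respect to the clean target.

**Theorem 3.2** (Finite contamination). *Suppose Assumptions 3.1 and 3.2 hold, and let $\theta=\theta_{\mathcal G}(\alpha)$. Every near-minimizer of $J_\eta$ has the following properties.*

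*(i) If $\varepsilon=0$, then $\bar w\simeq w_\theta$.*

*(ii) Let $\varepsilon>0$ and $s<1$. If $\eta<1$, then $\bar w\simeq w_\theta$. If $\eta\ge1$, then $\bar w$ collapses.*

*(iii) Let $\varepsilon>0$, $s>1$, and $s^2\alpha<1/2$. If $\eta\le1$, then $\bar w\simeq1$.*

*(iv) Let $\varepsilon>0$ and $\eta>1$. There is $s_0=s_0(\alpha,\eta)>1$, with $s_0^2\alpha<1/2$, such that the following holds for $1<s<s_0$. Put*

$$\bar\theta=\theta_{\mathcal G}(s^2\alpha),\qquad\varepsilon^\star=1-e^{-(\eta-1)\bar\theta\mu^2/2}.$$

*Then $\bar w\simeq w_{\bar\theta}$ if $\varepsilon<\varepsilon^\star$, and $\bar w\simeq1$ if $\varepsilon>\varepsilon^\star$.*

We prove this in Appendix C. Table 1 summarizes the result.

**Table 1:** Fraction of the shift corrected, under the conditions of Theorem 3.2.

| Criterion | Clean | Inner contamination | Outer contamination |
|---|---|---|---|
| $\eta<1$ (Hellinger) | $\theta$ | $\theta$ | $0$ |
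| $\eta=1$ (KL) | $\theta$ | collapse | $0$ |
| $\eta>1$ (Pearson) | $\theta$ | collapse | $\bar\theta$ below $\varepsilon^\star$, and $0$ above |

On clean data, the divergence has no effect on the limit. Under contamination with $\alpha>0$, neither the Hellinger nor the Pearson criterion dominates the other, and KL fails on both sides.

**Remark 3.1.** *For $\alpha>0$, we have $\bar\theta>\theta$. A little outer contamination thus improves the Pearson fit, because it supplies centers farther along the direction of the shift.*

## 4 Examples

The following are consequences of the theory. We report no simulations.

**Density-Ratio Estimation.** If $\bar w\simeq w_\theta$, then (1) gives the population normalized mean squared error

$$\mathbb E_S(\bar w-r)^2\xrightarrow{p}e^{\mu^2}-e^{\theta\mu^2}.$$

For $\mu=1$, this is about $1.72$ at $\alpha=0$ and decreases only to $0.77$ as $\alpha\uparrow1/2$. With polynomially many centers and a spike at the target mean, the Hellinger weights tend to a constant while the KL and Pearson weights collapse. In that regime, Hellinger is the most stable of the three and corrects none of the shift.

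**Downstream Prediction.** Let $Y=X_1$, and fit a constant predictor by population weighted least squares. For Hellinger weights with $\alpha<1/2$, the predictor $\mathbb E_S[\bar wX_1]$ tends to $\theta\mu$ under clean or inner-contaminated targets. Its excess target risk tends to $\mu^2/(1+4\alpha)^2$. Under the outer contamination of part (iii), it tends to the source-only value $\mu^2$.

**A Center Outside the Sample.** The limits are not caused by a lack of information. Let $\widehat z$ be the mean of $n$ observations from $P_\varepsilon$. Let $g$ be a single Gaussian kernel with center $d\,\widehat z$ and $\sigma^2=2d$. Reweighting $P_S$ by $g^2$ and normalizing gives $\mathcal N\big(\tfrac d{d+1}\widehat z,\tfrac d{d+1}I_d\big)$. Its total variation distance from $P_T$ tends to zero in probability whenever $n/d\to\infty$.

## 5 Discussion and Conclusion

On this benchmark, the placement of the centers and the nonnegativity of the coefficients determine how much adaptation is possible. The divergence determines which contamination destroys it. The opposite score orderings found by Song et al. in high-ratio and low-ratio regions correspond, at finite contamination, to different limiting weights.

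The results have several limitations. They concern a Gaussian model as $d\to\infty$ and give no numerical guarantee in small dimensions. The attainability statements and Theorem 3.2 describe unpenalized population criteria. All errors are measured under the source distribution, rather than at the source points used for fitting. We do not treat $\alpha=1/2$, outer contamination beyond the stated ranges of $s$, or bounded criteria such as the negative exponential divergence.

## A Proof of Proposition 2.1

With $a=h_\theta/\sqrt d$,

$$\log w_\theta(x)=-d\log(1-a)-\frac{|x-\theta z|^2}{2(1-a)^2}+\frac{|x|^2}2.$$

Insert $-\log(1-a)=a+a^2/2+O(a^3)$ and $(1-a)^{-2}=1+2a+3a^2+O(a^3)$. Since $h_\theta^2+\theta^2\mu^2/2=\theta\mu^2/2$, this gives (1).

The pair $(x_1,Z)$ is asymptotically normal with identity covariance. Its limiting mean is $(0,0)$ under $P_S$, $(\mu,0)$ under $P_T$, and $(\theta\mu,-\sqrt2h_\theta)$ under $P_\theta$. The limit laws follow from (1). ∎

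## B Proof of Theorem 3.1

We first fix some conventions, which also apply in Appendix C. Positive constants $c,C$ do not depend on $d$.

**Light sequences.** Call a sequence of random variables $\Lambda_d$ *light* if $\limsup_d\mathbb Ee^{t\Lambda_d}<\infty$ for every real $t$. Sums of light sequences are light. Under $P_S$, the variables $x_1$ and $Z$ are light, and so is $\log w_\theta$ by (1). Under $Q$, the variables $x_1$ and $Z-(s^2-1)\sqrt{d/2}$ are light. Since $\mathbb E_Sr^2=e^{\mu^2}$, lightness and convergence in probability pass from $P_S$ to $P_T$.

We also use Gaussian concentration: an $L$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

**The centers.** Put $\bar s=\max\{1,s\}$, $\bar\alpha=\bar s^2\alpha$, and $\gamma=\sqrt{2\bar\alpha}$. Let $e$ be any unit vector independent of the centers. Gaussian tail bounds and a union bound give, with probability tending to one,

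$$\max_m|c_m|^2\le C_0d,\qquad\max_m\langle e,c_m\rangle\le(\gamma+o(1))\sqrt d.\tag{4}$$

By Fubini's theorem, for $\delta_d\to0$ slowly enough, the set

$$\Omega_d=\Big\{x:\ \big||x|^2-d\big|\le\delta_dd,\ \ |x_1|\le\delta_d\sqrt d,\ \ \max_m\langle x,c_m\rangle\le(\gamma+\delta_d)d\Big\}$$

satisfies $P_S(\Omega_d)\xrightarrow{p}1$.

We use only countably many such statements about the centers, and none involves the near-minimizer. Every subsequence has a further subsequence along which they all hold almost surely. When studying a near-minimizer, we may therefore treat it and the centers as deterministic sequences.

**The pointwise criterion.** For $v\ge0$, the function $w\mapsto A(w)+vB(w)$ decreases on $(0,v)$ and increases on $(v,\infty)$. Its infimum is

$$\Psi(v)=\frac{v^\eta}{\eta(1-\eta)}\quad(\eta\ne1),\qquad\Psi(v)=v-v\log v\quad(\eta=1).$$

Let $D(w,v)=A(w)+vB(w)-\Psi(v)\ge0$. For $\pi\in(0,1]$, define $V(\theta,\pi)=\lim_d\mathbb E_S\Psi(\pi w_\theta)$. By Proposition 2.1, this limit exists and is continuous in $\theta$. For $\eta\ne1$,

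$$V(\theta,\pi)=\frac{\pi^\eta e^{\eta(\eta-1)\theta\mu^2/2}}{\eta(1-\eta)}.\tag{5}$$

### B.1 Auxiliary Lemmas

Call a sequence $g_d\ge0$ *$\theta$-dominated* if

$$\limsup_d\big\{\mathbb E_Tf(g_d)-\mathbb E_{P_\theta}f(g_d)\big\}\le0$$

for every bounded, continuous, nondecreasing $f$ on $[0,\infty)$. This property is preserved by $g_d\mapsto g_d^p$. Every sequence is $1$-dominated.

**Lemma B.1.** *Let $\bar\alpha<1/2$. Every sequence in $\mathcal D$ is $\theta_{\mathcal D}(\bar\alpha)$-dominated. Every sequence in $\mathcal R$ with bounded $\mathbb E_Sg_d$ is $\theta_{\mathcal R}(\bar\alpha)$-dominated.*

*Proof.* Let $\theta$ be the claimed level. By (1), $\limsup_d\mathbb E_S|w_\vartheta-w_\theta|\to0$ as $\vartheta\downarrow\theta$. It thus suffices to prove $\vartheta$-domination for each $\vartheta\in(\theta,1)$.

Put $h=h_\vartheta$ and $t=(1-\vartheta)\mu$, and define

$$Tx=x-v,\qquad v=h(x-z)/\sqrt d+te_1.$$

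The map $T$ sends $P_T$ to $P_\vartheta$. Uniformly over $x\in\Omega_d$ and $m$, we have $|v|^2=h^2+t^2+o(1)$ and

$$|Tx-c_m|^2-|x-c_m|^2=2\big(\langle v,c_m\rangle-h\sqrt d\big)+o(\sqrt d).\tag{6}$$

*The class $\mathcal D$.* The inequality $\vartheta>4\bar\alpha/(1+2\bar\alpha)$ is equivalent to $h>\gamma\sqrt{h^2+t^2}$. Apply (4) with $e=v/|v|$. With $P_T$-probability tending to one, (6) is negative for every $m$, so $g(Tx)\ge g(x)$. This proves the first claim.

*The class $\mathcal R$.* Now $\vartheta>4\bar\alpha/(1+4\bar\alpha)$, which is equivalent to $h>\gamma t$. Choose $\delta\in(0,1)$ with $h\delta+\gamma t<h$. Set $R_m^2=|c_m|^2+(1-\delta)d$, and split $g=g^{(1)}+g^{(2)}$, where

$$g^{(1)}(x)=\sum_mk_m\big(\max\{|x-c_m|,R_m\}\big),\qquad g^{(2)}=\sum_mf_m,$$

$$f_m(x)=\big(k_m(|x-c_m|)-k_m(R_m)\big)_+.$$

Take $x\in\Omega_d$ and $d$ large. If $\langle x,c_m\rangle\le\delta d$, then (4) with $e=e_1$ gives

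$$\langle v,c_m\rangle\le(h\delta+\gamma t+o(1))\sqrt d,$$

so (6) is negative. If $\langle x,c_m\rangle>\delta d$, then

$$|Tx-c_m|^2\le|c_m|^2+(1-2\delta+o(1))d\le R_m^2,$$

so the $m$th term of $g^{(1)}$ takes its largest value at $Tx$. In both cases that term does not decrease. Hence

$$g(Tx)\ge g(x)-g^{(2)}(x)\qquad(x\in\Omega_d).\tag{7}$$

It remains to show that $g^{(2)}$ is negligible. Let $E_m=\{x\in\Omega_d:f_m(x)>0\}$. On $E_m$, we have $|x-c_m|<R_m$, and therefore $\langle x,c_m\rangle\ge\delta d/3$. With $\omega=(1-\gamma)/(2C_0)$ and a small constant $a>0$, define

$$Ux=x-a(x+\omega c_m).$$

For $x\in E_m$,

$$\langle x+\omega c_m,x-c_m\rangle\ge|x|^2-\langle x,c_m\rangle-\omega|c_m|^2\ge\Big(\frac{1-\gamma}2-o(1)\Big)d.$$

Consequently, uniformly in $m$ and $x\in E_m$,

$$|Ux-c_m|^2-|x-c_m|^2\le\big(-a(1-\gamma)+Ca^2+o(1)\big)d.$$

Moreover,

$$\log\frac{(1-a)^dp_S(Ux)}{p_S(x)}\ge d\log(1-a)+a|x|^2+a\omega\langle x,c_m\rangle-Ca^2d\ge\Big(\frac{a\omega\delta}3-C'a^2-o(1)\Big)d.$$

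Fix $a$ so small that the first bound is negative and the second is at least $cd$. Then $f_m(Ux)\ge f_m(x)$ on $E_m$. The Jacobian of $U$ is $(1-a)^d$, so a change of variables gives

$$\int_{E_m}f_m\,p_S\le e^{-cd}\int_{E_m}f_m(Ux)\,p_S(Ux)(1-a)^d\,\mathrm dx\le e^{-cd}\,\mathbb E_Sf_m.$$

Summing over $m$ yields $\mathbb E_S[g^{(2)}1_{\Omega_d}]\le e^{-cd}\mathbb E_Sg\to0$. Thus $g^{(2)}\to0$ in probability under $P_S$, and hence under $P_T$. Bounded continuous monotone functions are uniformly continuous, so (7) proves the claim. ∎

The next lemma converts domination into a bound for every $\eta$. That one order-restricted projection can serve many divergences is a classical idea from isotonic regression (Barlow & Brunk, 1972).

**Lemma B.2.** *Let $\pi\in(0,1]$ and $v_d\ge0$. Suppose $\mathbb E_S|v_d-\pi r|^k\to0$ for some $k>\max\{1,\eta\}$. Define $I_d(w)=\mathbb E_S[A(w)+v_dB(w)]$.*

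*(a) For large $d$, $I_d(w)\ge\frac12\mathbb E_SA(w)-C$ for all $w$.*

*(b) If $w=w^{(d)}$ is $\theta$-dominated, then $\liminf I_d(w)\ge V(\theta,\pi)$. If also $I_d(w)\to V(\theta,\pi)$, then $w-\pi w_\theta\to0$ in $P_S$-probability.*

*Proof.* Choose $k'$ with $\max\{1,\eta\}<k'<k$. Both $|\Psi(2v)|$ and $D(1,v)$ are at most $C(1+v^{k'})$. Part (a) follows from $\frac12A+vB\ge\frac12\Psi(2v)$.

For (b), let $w^{[L]}$ denote $w$ clipped to $[1/L,L]$, where $L>1$. The shape of $D(\cdot,v)$ gives

$$D(w^{[L]},v)\le D(w,v)+D(1,v)\,1\{v\notin[1/L,L]\}.$$

The variables $D(1,v_d)$ are uniformly integrable. Hence $I_d(w)\ge I_d(w^{[L]})-e_L-o(1)$, where $e_L\to0$ as $L\to\infty$.

Since $B(w^{[L]})$ is bounded, we may replace $v_d$ by $\pi r$ at a cost of $o(1)$. Applying domination to $-B(w^{[L]})$ then gives

$$I_d(w)\ge\mathbb E_S\big[A(w^{[L]})+\pi w_\theta B(w^{[L]})\big]-e_L-o(1)=V(\theta,\pi)+\mathbb E_SD(w^{[L]},\pi w_\theta)-e_L-o(1).$$

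This proves the lower bound. If $I_d(w)\to V(\theta,\pi)$, it also gives $\limsup_d\mathbb E_SD(w^{[L]},\pi w_\theta)\le e_L$.

When $v$ lies in a fixed compact subset of $(0,\infty)$ and $|w-v|\ge\delta>0$, the quantity $D(w^{[L]},v)$ is bounded below by a positive constant, uniformly for large $L$. Since $\log w_\theta$ is tight, convergence in probability follows. ∎

**Lemma B.3.** *Let $\bar\alpha<1/2$ and $\pi\in(0,1]$. Let $\mathcal F=\mathcal G$, or let $\mathcal F=\mathcal D$ and $s<1$. Suppose $\vartheta=0$ or $0<\vartheta<\theta_{\mathcal F}(\bar\alpha)$. There are $g\in\mathcal F$ such that $w=g^p$ satisfies*

$$\mathbb E_SA(w)+\pi\mathbb E_TB(w)\xrightarrow{p}V(\vartheta,\pi).\tag{8}$$

*If $(1-\eta)(1-s)>0$, the same functions satisfy $\mathbb E_QB(w)\xrightarrow{p}0$.*

*Proof.* We construct $g$ such that $\log g$ is light under $P_S$ and

$$p\log g=\vartheta\mu x_1-\sqrt2\,h_\vartheta Z+o_p(1).\tag{9}$$

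After multiplying $g$ by a fixed constant, $w/(\pi w_\vartheta)\to1$ in probability. Then (8) follows from uniform integrability and Proposition 2.1, because $w_\vartheta$ has the same limit law under $P_T$ and $P_\vartheta$. By Markov's inequality, it is enough to verify these properties under the joint law of $x$ and the centers, on an event of centers whose probability tends to one.

Write $\tau=\sqrt d/\sigma^2$. The Gaussian kernel at $c$ is proportional to $\exp(\tau\langle x,c\rangle/\sqrt d-\tau Z/\sqrt2)$.

*The case $\vartheta=0$.* Let $g_0$ be this function with $c=c_1$ and $\tau=d^{-1/4}$. Then $\log g_0$ is light and (9) holds. Under $Q$, the variable $\log g_0-(1-s^2)d^{1/4}/2$ is light. This gives the claim about $\mathbb E_QB(w)$.

*The class $\mathcal G$, with $\vartheta>0$.* Set $\tau=2h_\vartheta/p$ and $u=\sqrt{\vartheta/(2-2\vartheta)}$. Then $p\tau u=\vartheta\mu$ and $u^2<2\bar\alpha$.

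A center drawn from the component of variance $\bar s^2$ has first coordinate in $[u\sqrt d,u\sqrt d+1]$ with probability $\exp(-u^2d/(2\bar s^2)+o(d))$. With probability tending to one, there are exponentially many such centers. Keep the first $d$ of them. Their remaining coordinates are still independent Gaussians. The vectors $u_m=\tau(c_m/\sqrt d-ue_1)$ are therefore uniformly bounded with high probability, and $\max_{m\ne l}|\langle u_m,u_l\rangle|\xrightarrow{p}0$. Define

$$g(x)=H(x)\,e^{\tau ux_1-\tau Z/\sqrt2},\qquad H(x)=\frac1d\sum_{m=1}^de^{\langle u_m,x\rangle-|u_m|^2/2}.$$

Then $g\in\mathcal G$, and

$$\mathbb E_S(H-1)^2=\frac1{d^2}\sum_{m,l}\big(e^{\langle u_m,u_l\rangle}-1\big)\xrightarrow{p}0.$$

Jensen's inequality shows that $\log H$ is light under both $P_S$ and $Q$. Thus (9) holds, and $\log g-\tau(1-s^2)\sqrt d/2$ is light under $Q$. Both claims follow.

*The class $\mathcal D$, with $\vartheta>0$.* Write $\vartheta=2\rho/(1+\rho)$, so that $0<\rho<2\alpha$. Set $u=\sqrt{\rho(1-\rho)}$ and $\tau=\vartheta\mu/(pu)$. Since $u^2+\rho^2<2\alpha$, with high probability there are $N=\lceil e^{\rho^2d/2}\rceil$ clean centers whose first coordinates lie in $[u\sqrt d,u\sqrt d+1]$. Keep the first $N$ of them.

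Let a prime delete the first coordinate, and put $\Xi=\max_{m\le N}\langle x'/|x'|,c_m'\rangle$. Under the joint law, $\Xi$ is independent of $x$ and is the maximum of $N$ independent standard normals. Thus $\Xi-\mathbb E\Xi$ is $1$-sub-Gaussian and tends to zero in probability, while $\mathbb E\Xi/\sqrt d\to\rho$.

A suitably scaled maximum of the $N$ kernels belongs to $\mathcal D$ and satisfies

$$\frac{\log g}\tau=ux_1+O\Big(\frac{|x_1|}{\sqrt d}\Big)+\frac{|x'|}{\sqrt d}(\Xi-\mathbb E\Xi)+\frac{\mathbb E\Xi}{\sqrt d}\big(|x'|-\sqrt d\big)-\frac Z{\sqrt2}.$$

Each term is light, and $|x'|-\sqrt d=Z/\sqrt2+o_p(1)$. Hence

$$\log g=\tau\big(ux_1-(1-\rho)Z/\sqrt2\big)+o_p(1).$$

This is (9), since $p\tau(1-\rho)=2h_\vartheta$. Finally, replace $g$ by $g+g_0/d\in\mathcal D$. This preserves (9) and lightness. It also makes $\mathbb E_Qg^{-t}\to0$ for every $t>0$, which gives the second claim. ∎

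The last lemma uses the likelihood-ratio truncation of Chatterjee & Diaconis (2018). The term $1/g$ additionally requires a lower bound on $g$ over all of $\mathbb R^d$.

**Lemma B.4.** *If $\alpha>1/2$ and $s<1$, there are $g\in\mathcal G$ with bandwidth $1$ such that*

$$J_H(g)\le2\sqrt{1-\varepsilon}\,e^{-\mu^2/8}+o_p(1).$$

*Proof.* With high probability, we can take $N=\lfloor(1-\varepsilon)M/2\rfloor$ clean centers $c_m=z+\xi_m$, with $\xi_m$ i.i.d. standard normal. Define

$$\ell_m(y)=e^{\langle y,\xi_m\rangle-|y|^2/2},\qquad S(y)=\frac1N\sum_m\ell_m(y),\qquad g_1(x)=\sqrt{r(x)}\,S(x-z/2).$$

Each summand of $g_1$ is proportional to $e^{-|x-c_m|^2/2}$. With $\varphi$ the standard normal density on $\mathbb R^d$,

$$\mathbb E_Sg_1=e^{-\mu^2/8}\int S\varphi,\qquad\mathbb E_T[1/g_1]=e^{-\mu^2/8}\int\varphi/S.\tag{10}$$

We show that both integrals tend to one.

Choose $\rho\in(1,\sqrt{2\alpha})$ with

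$$\alpha+\tfrac12+\log\rho-\rho^2<0.\tag{11}$$

This is possible because the left side equals $(1+\log(2\alpha)-2\alpha)/2<0$ at $\rho=\sqrt{2\alpha}$. Fix $\alpha'\in(\rho^2/2,\alpha)$.

For $|y|\le\rho\sqrt d$, let $W_m=\ell_m(y)1\{\ell_m(y)\le e^{\alpha'd}\}$. A Gaussian change of measure gives

$$\mathbb EW_m=\mathbb P\big(\langle y,\xi\rangle+|y|^2/2\le\alpha'd\big)\ge1-e^{-cd},\qquad\mathbb EW_m^2\le e^{\alpha'd}.$$

Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, Chernoff's method yields

$$\mathbb P\Big(\frac1N\sum_mW_m\le\mathbb EW_1-\frac1d\Big)\le\exp\Big(-\frac N{2d^2e^{\alpha'd}}\Big)\le\exp(-e^{cd}).$$

Also, for a fixed unit vector $e$, independence gives $\mathbb P(\max_m\langle e,\xi_m\rangle<\rho\sqrt d+1)\le\exp(-e^{cd})$.

Take union bounds over $1/d$-nets of the ball $\{|y|\le\rho\sqrt d\}$ and of the unit sphere. These nets have $e^{O(d\log d)}$ points. By (4), $\log S$ on the ball and $e\mapsto\max_m\langle e,\xi_m\rangle$ are both $O(\sqrt d)$-Lipschitz. With probability tending to one, it follows that

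$$\inf_{|y|\le\rho\sqrt d}S(y)\ge1-o(1),\qquad S(y)\ge N^{-1}e^{\rho\sqrt d\,|y|-|y|^2/2}\quad\text{for all }y.\tag{12}$$

Polar coordinates and Stirling's formula now give

$$\int_{|y|>\rho\sqrt d}\frac\varphi S\le e^{(\alpha+1/2+o(1))d}\int_\rho^\infty e^{d(\log u-\rho u)}\,\mathrm du\longrightarrow0.\tag{13}$$

Here we used (11) and the fact that $\log u-\rho u$ has derivative at most $1/\rho-\rho<0$ on $[\rho,\infty)$.

The nonnegative random variable $\int S\varphi$ has mean one and is at least $1-o_p(1)$ by (12). It therefore tends to one in probability. By (12) and (13), $\int\varphi/S\le1+o_p(1)$, and Jensen's inequality gives the matching lower bound.

It remains to remove the contamination term. Choose $\nu\in(1+s^2,2)$, and let

$$g_2(x)=\frac dN\sum_m\ell_m(x-z)\,1\{|\xi_m|^2\le\nu d\},\qquad g=\sqrt{1-\varepsilon}\,g_1+g_2\in\mathcal G.$$

The mean of $\mathbb E_Sg_2$ over the centers is $d\,\mathbb P(|\xi+X-z|^2\le\nu d)$ with $X\sim P_S$. This tends to zero because $\nu<2$.

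For $X\sim Q$, we instead have $|\xi+X-z|^2/d\to1+s^2<\nu$. Truncate the summands of $g_2/d$ at $e^{\alpha'd}$ as above. Given $X$, their average has mean $1-o_p(1)$ and variance at most $e^{\alpha'd}/N\to0$. Hence $g_2(X)\to\infty$ in probability.

On $\{|x-z/2|\le\rho\sqrt d\}$, (12) gives $1/g\le C/\sqrt r$. This bound is uniformly integrable under $Q$, so the region contributes $o_p(1)$ to $\mathbb E_Q[1/g]$.

Outside that region, $|x-z|\ge\sqrt d$ for large $d$. There $Q$ has no mass if $s=0$. If $0<s<1$, its density there is at most $p_T$, because $-\log s<(s^{-2}-1)/2$. By (13), this contribution also vanishes. Combining these bounds with (10) proves the lemma. ∎

### B.2 Proof of the Main Theorem

Take $\eta=1/2$, $p=2$, and $\pi=1-\varepsilon$. By (5), $V(\theta,\pi)/2$ is the right side of (2).

If $\alpha<1/2$, apply Lemma B.3 with $\vartheta\uparrow\theta$, or with $\vartheta=0$ when $\alpha=0$. If $\alpha>1/2$, apply Lemma B.4. Since $\mathcal G\subset\mathcal R\subset\mathcal D$, in every case

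$$\inf_{g\in\mathcal F}J_{1/2}(g^2)\le V(\theta,\pi)+o_p(1).$$

Let $\widehat g$ be a near-minimizer, and take $v_d=\pi r$ in Lemma B.2. Since $B\ge0$, we have $I_d(\widehat g^{\,2})\le J_{1/2}(\widehat g^{\,2})$. In particular, $\mathbb E_S\widehat g$ is bounded. The sequence is $\theta$-dominated, by Lemma B.1 when $\alpha<1/2$ and trivially when $\theta=1$. Lemma B.2(b) gives the matching lower bound in (2), and then (3). ∎

## C Bandwidth Regimes and Proof of Theorem 3.2

**Lemma C.1.** *Let $\bar\alpha<1/2$ and $g_d\in\mathcal G$, and put $\tau_d=\sqrt d/\sigma_d^2$.*

*(a) If $\tau_d$ is bounded, then $\log g_d-\mathbb E_S\log g_d$ is light under $P_S$. If $\tau_d\to0$, then $g_d$ is $0$-dominated.*

*(b) If $\tau_d\to\infty$ and $g_d$ is bounded in $P_S$-probability, then $g_d\to0$ in $P_S$-probability.*

*Proof.* Write $\log g_d=F-\tau_dZ/\sqrt2$, where $F$ is the logarithm of a nonnegative combination of the functions $e^{\langle x,c_m\rangle/\sigma_d^2}$. By (4), $F$ is $\sqrt{C_0}\,\tau_d$-Lipschitz. Gaussian concentration proves lightness. If $\tau_d\to0$, then $\log g_d-\mathbb E_S\log g_d\to0$ in probability under both $P_S$ and $P_T$. This gives $0$-domination, since $t\mapsto f(e^t)$ is uniformly continuous for each admissible $f$.

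For (b), let $x'=(1-d^{-1/2})x$. For $x\in\Omega_d$ and large $d$,

$$|x-c_m|^2-|x'-c_m|^2\ge(1-\gamma)\sqrt d\quad\text{for all }m.$$

Thus $g_d(x)\le e^{-(1-\gamma)\tau_d/2}g_d(x')$. For $x\sim P_S$, the law of $x'$ has bounded $\chi^2$-divergence from $P_S$. Hence $g_d(x')$ is bounded in probability, and the claim follows. ∎

*Proof of Theorem 3.2.* We first note that

$$\widehat w-\pi w_\vartheta\to0\text{ in }P_S\text{-probability}\quad\Longrightarrow\quad\bar w\simeq w_\vartheta.\tag{14}$$

Indeed, the hypothesis makes $\log\widehat w$ tight. Lemma C.1(b), applied along subsequences, forces $\tau_d$ to be bounded. Part (a) and tightness then make $\log\widehat w$ light. Uniform integrability gives convergence in every $L^k(P_S)$, and in particular $\mathbb E_S\widehat w\to\pi$.

**Clean targets, and inner contamination with $\eta<1$.** Take $\pi=1-\varepsilon$ and $v_d=\pi r$. In both cases $J_\eta\ge I_d$, and Lemma B.3 gives $\inf J_\eta\le V(\theta,\pi)+o(1)$.

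Lemma B.2(a) bounds $\mathbb E_S\widehat w^{\,\eta}$. Since $p\eta\ge1$, it also bounds $\mathbb E_S\widehat w^{1/p}$. Lemmas B.1 and B.2(b), followed by (14), give $\bar w\simeq w_\theta$.

**Inner contamination with $\eta\ge1$.** Let $\Phi(x)=\langle x,c_1\rangle-(|x|^2-d)/2$. For $t>0$,

$$\log\mathbb E_Se^{t\Phi}=\frac d2\big(t-\log(1+t)\big)+\frac{t^2|c_1|^2}{2(1+t)}\le Ct^2d,\qquad\mathbb E_\varepsilon\Phi=\frac{\varepsilon(1-s^2)d}2+o(d).$$

For a small fixed $t$, the weight $w=e^{t\Phi-C\eta t^2d}$ is admissible. It satisfies $\mathbb E_Sw^\eta\le1$ and $\mathbb E_\varepsilon\log w\ge cd$. Using Jensen's inequality when $\eta>1$, we obtain

$$\inf J_1\le-c'd,\qquad\inf J_\eta\le-e^{c'd}\quad(\eta>1).\tag{15}$$

Suppose the bandwidth of $\widehat w$ tends to infinity along a subsequence. With $W=\widehat w(0)$, (4) gives

$$|\log\widehat w(x)-\log W|\le p\sigma^{-2}(|x|^2+C_0d).$$

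Therefore $\mathbb E_S\widehat w^{\,\eta}\ge W^\eta e^{-o(d)}$, $\mathbb E_\varepsilon\widehat w^{\,\eta-1}\le W^{\eta-1}e^{o(d)}$, and $\mathbb E_\varepsilon\log\widehat w\le\log W+o(d)$. Minimizing over $W$ gives $J_1(\widehat w)\ge-o(d)$ when $\eta=1$, and $J_\eta(\widehat w)\ge-e^{o(d)}$ when $\eta>1$. Both contradict (15).

The bandwidth is thus bounded, so $\tau_d\to\infty$. Since $\mathbb E_S\bar w=1$, Lemma C.1(b) applies to $\bar w^{1/p}$ and gives $\bar w\to0$ in $P_S$-probability. Hence

$$\mathbb E_S|\bar w-r|=2-2\,\mathbb E_S\min\{\bar w,r\}\to2.$$

**A comparison for outer contamination.** Fix $s_1>1$ with $s_1^2\alpha<1/2$, and let $1<s\le s_1$. Choose $\zeta\in(0,1/2)$ with $(1-2\zeta)^2>2s_1^2\alpha(1+\zeta)$. Write $x=z+sy$ and $x'=z+y$, so that $x\mapsto x'$ sends $Q$ to $P_T$. Define

$$G=\Big\{x:\ \big||y|^2-d\big|\le\zeta d,\ \ \max_m\langle y,c_m-z\rangle\le(1-2\zeta)d\Big\},$$

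and let $G'$ be its image. Gaussian tail bounds, a union bound, and Markov's inequality give

$$Q(G^c)=P_T\big((G')^c\big)\le e^{-c_0d}$$

with probability tending to one. The constant $c_0>0$ depends only on $\alpha$ and $s_1$.

For $x\in G$,

$$|x-c_m|^2-|x'-c_m|^2=(s-1)\big((s+1)|y|^2-2\langle y,c_m-z\rangle\big)\ge2\zeta(s-1)d.$$

Thus $\widehat w(x)\le\lambda\widehat w(x')$, where $\lambda=\exp(-p\zeta(s-1)d/\sigma^2)$. Since $B$ is decreasing,

$$\mathbb E_QB(\widehat w)\ge\mathbb E_T\big[1_{G'}B(\lambda\widehat w)\big]+\mathbb E_S\big[q\,1_{G^c}B(\widehat w)\big],\qquad q=\mathrm dQ/\mathrm dP_S.\tag{16}$$

If $\lambda$ is bounded away from zero, then $\tau_d\to0$, and $\widehat w$ is $0$-dominated by Lemma C.1(a).

For $k>1$ with $2(k-1)(s^2-1)<1$, Cauchy–Schwarz and a Gaussian integral give

$$\mathbb E_S[q^k1_{G^c}]\le\big(Q(G^c)\,\mathbb E_Qq^{2k-2}\big)^{1/2}\le Ce^{-c_0d/2}\big(1-2(k-1)(s^2-1)\big)^{-d/4}.\tag{17}$$

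This tends to zero when $(k-1)(s^2-1)$ is small enough. For $\eta\le1$, take $s_1=s$ and $k$ close to one. For $\eta>1$, fix $s_1$, take $k=\eta+1$, and choose $s_0\in(1,s_1]$ close to one.

Finally, sending the bandwidth of one kernel to infinity at fixed $d$ shows that

$$\inf J_\eta\le A(1)+B(1)=V(0,1).\tag{18}$$

**Outer contamination with $\eta\le1$.** Set $v_d=(1-\varepsilon)r+\varepsilon r1_{G'}+\varepsilon q1_{G^c}$. By (17), Lemma B.2 applies with $\pi=1$. By (16),

$$J_\eta(\widehat w)\ge I_d(\widehat w)+\varepsilon\Delta,\qquad\Delta=\mathbb E_T\big[1_{G'}\{B(\lambda\widehat w)-B(\widehat w)\}\big]\ge0.$$

Lemma B.2(a) and (18) bound both $\Delta$ and $\mathbb E_S\widehat w^{\,\eta}$.

If $\eta=1$, then $\Delta=P_T(G')\log(1/\lambda)$. If $\eta<1$, then $\Delta=(\lambda^{\eta-1}-1)\,\mathbb E_T[1_{G'}B(\widehat w)]$. The last expectation is bounded away from zero because $\widehat w$ is bounded in $P_T$-probability.

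In either case, $\lambda$ is bounded away from zero, so $\widehat w$ is $0$-dominated. Lemma B.2(b), (18), and (14) give $\bar w\simeq1$.

**Outer contamination with $\eta>1$.** Lemma B.3 and (18) give

$$\limsup J_\eta(\widehat w)\le\min\{V(\bar\theta,1-\varepsilon),\,V(0,1)\}.\tag{19}$$

Pass to a subsequence on which $\lambda\to\lambda_0\in[0,1]$. Since $B\le0$, (16) gives $J_\eta(\widehat w)\ge I_d(\widehat w)$ with

$$v_d=(1-\varepsilon+\varepsilon\lambda^{\eta-1})r+\varepsilon q1_{G^c}.$$

By (17), Lemma B.2 applies with $\pi=1-\varepsilon+\varepsilon\lambda_0^{\eta-1}$. Part (a) and $p\eta\ge1$ bound $\mathbb E_S\widehat w^{1/p}$. There are two cases.

- If $\lambda_0=0$, Lemmas B.1 and B.2 give $\liminf J_\eta(\widehat w)\ge V(\bar\theta,1-\varepsilon)$. Convergence to this value forces $\widehat w-(1-\varepsilon)w_{\bar\theta}\to0$ in probability.
- If $\lambda_0>0$, then $\widehat w$ is $0$-dominated, so $\liminf J_\eta(\widehat w)\ge V(0,\pi)\ge V(0,1)$. Convergence to $V(0,1)$ forces $\pi=1$ and $\widehat w\to1$ in probability.

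By (5), $V(\bar\theta,1-\varepsilon)<V(0,1)$ when $\varepsilon<\varepsilon^\star$, and the strict reverse inequality holds when $\varepsilon>\varepsilon^\star$. Thus (19) forces the first case below $\varepsilon^\star$ and the second case above it, each with convergence to the stated value. This holds along every such subsequence, so (14) completes the proof. ∎
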